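# The Price of Depth is Linear: Optimal Dimension-Free Sampling for Regularized Deep Classification

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how the sample complexity of deep networks of unrestricted width grows with their depth. Suppose the $D$ layers have spectral norm at most $1$ and squared Frobenius norms at most $s_1,\dots,s_D$. We bound the Rademacher complexity on $m$ points by $\tilde O\big((\sum_j s_js_{j+1}/m)^{1/2}\big)$, which is the parameter count with stable ranks in place of widths. For equal $s_j=s$ this gives $\tilde O(Ds^2/\varepsilon^2)$ samples. It improves on $D^3hs/\varepsilon^2$ for width $h$ (Bartlett, Foster and Telgarsky) and on $D^6s^2/\varepsilon^4$ (Hsu, Ji, Telgarsky and Wang). A lower bound shows that the exponents of $D$, $s$ and $\varepsilon$ are simultaneously optimal. The method extends to arbitrary feedforward architectures, where a semidefinite Lipschitz certificate can replace the product of spectral norms. As a consequence, $\tilde O(k^2/\varepsilon^2)$ samples approximate a regularized classification loss within $1\pm\varepsilon$ for all depths and widths at once, as for linear classifiers. The main tool is a sampling scheme for neurons whose variance is paid for by the energy that the network dissipates.

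## 1 Introduction

How much data does a classifier need if only the norms of its weights are controlled? For linear classifiers, Alishahi, Munteanu, Omlor and Phillips [AMOP26] answered this question in a strong relative-error form. We study it for deep networks.

Let $(a,y)\sim\mathcal P$ be a labeled example in $\mathbb R^d\times\{\pm1\}$. A *layered network* $\theta=(W_1,\dots,W_D)$ computes the scalar
$$F_\theta(a)=W_D\,\varphi(W_{D-1}\cdots\varphi(W_1a)\cdots).$$
The activation $\varphi$ acts coordinatewise and is $1$-Lipschitz and positively homogeneous. Examples are the ReLU $\sigma(t)=\max\{t,0\}$, the leaky ReLU and $|t|$.

Given a loss $g\ge0$, a regularizer $\mathcal R$ and $k\ge1$, put $f_0(\theta)=\mathbb E\,g(yF_\theta(a))$ and $f(\theta)=f_0(\theta)+\mathcal R(\theta)/k$. We want a small weighted sample such that
$$\forall\theta:\quad\Big|f_0(\theta)-\frac1m\sum_{i=1}^m w_i\,g(y_iF_\theta(a_i))\Big|\le\varepsilon f(\theta).\tag{1}$$
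Here $\theta$ ranges over all depths and widths. We write $\|W\|$ for the spectral norm and $\operatorname{sr}(W)=\|W\|_F^2/\|W\|^2$ for the stable rank.

**Classic related work.** Bounds in terms of the size of the weights go back to Bartlett [Bar98]. To compare later results, suppose that $\|W_j\|\le1$ and $\|W_j\|_F^2\le s$ for all $j$, and that the width is $h$. Bartlett, Foster and Telgarsky [BFT17] and Neyshabur, Bhojanapalli and Srebro [NBS18] need $\tilde O(D^3hs/\varepsilon^2)$ samples, which depends on the width. Golowich, Rakhlin and Shamir [GRS18] need $O(Ds^{D-1}/\varepsilon^2)$ samples, which is exponential in the depth. Sellke [Sel23] refined the leading factor $D$.

**Contemporary related work.** Hsu, Ji, Telgarsky and Wang [HJTW21] avoided both defects by sampling neurons, with $\tilde O(D^6s^2/\varepsilon^4)$ samples. They presented their analysis partly as an open problem. Depth two is well understood [VSS22, DG24]. Shamir [Sha26] recently gave another size-independent bound under operator and Frobenius constraints, for general Lipschitz activations. We make no term-by-term comparison with it, but our lower bound limits every bound of that kind.

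For the guarantee (1) with linear classifiers and $\mathcal R=\|\cdot\|_2$, [AMOP26] improved the cubic bound of [AP24] to the optimal $\Theta(k^2/\varepsilon^2)$.

**This paper determines the exponents of depth, stable rank and accuracy.** The answer is $Ds^2/\varepsilon^2$, up to logarithms and a factor $s^{o(1)}$.

Layerwise approximation arguments such as [BFT17, HJTW21] divide the error budget among the layers, so each layer becomes more expensive as the network gets deeper. We show that no such division is needed. Each layer costs what it would cost in a shallow network. Conversely, a deep ReLU network can realize the sum of these capacities while every spectral norm stays at most $1$.

**Further related work.** We use several ideas from elsewhere.

- Generalization through compression appears in [AGNZ18, HJTW21]. Spectral pruning [Suz20] reconstructs dropped neurons from retained ones.
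- Leverage-score regression has variance proportional to the residual [DMM06]. Our log-determinant estimate is the one used for online leverage scores [CMP16].
- Telescoping over accuracies is multilevel Monte Carlo [Gil15]. It was applied to nested nonlinearities in [EHJK21] and to two-layer networks in [DG24].
- The lower bound uses the classical local decoder for Reed–Muller codes [Yek12].

To our knowledge, the energy inequality of Lemma B.2 and its consequences for depth are new.

## 2 Sampling, algorithms, and applications

**Sampling distribution.** We use the mixture of uniform and norm sampling from [AMOP26]. Let $S=1+\mathbb E\|a\|<\infty$ and $w(a)=2S/(\|a\|+1+S)$. Examples are drawn independently from $d\mathcal Q=d\mathcal P/w$ and get weights $w_i=w(a_i)$. Note that $w\le2$ and $w\|a\|\le2S$.

**Loss functions.** For $L\ge1$, a Lipschitz loss $g\ge0$ is *$L$-regular* if $\sup|g'|$ plus the total variation of $g'$ is at most $L$. The logistic, sigmoid, hinge and ReLU losses are all $2$-regular.

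**General architectures.** A *network* has vertices $1,\dots,n$. The first $d$ are inputs, the last is the output, and the others are hidden. Its *weight matrix* $M$ has a row for every non-input vertex and a column for every non-output vertex, with $M_{ru}=0$ unless $u<r$. It computes
$$z_r=a_r\ \ (r\le d),\qquad z_r=\varphi((Mz)_r)\ \ (d<r<n),\qquad F(a)=(Mz)_n.$$
Nonzero entries are *edges*, and the *depth* is the largest number of edges on a path. A bias is an edge from a constant input.

For $T\ge1$, let $\mathcal G(D,T)$ consist of the functions computed with depth at most $D$, $\|M\|\le1$ and $\|M\|_F^2\le T$. The next two examples are verified in Appendix B.5.

**Residual networks.** Let $x_0=a$, $x_j=x_{j-1}+V_j\varphi(U_jx_{j-1})$ and $F=\langle c,x_D\rangle$ with $\|c\|\le1$. With $b_j=\|U_j\|\|V_j\|$,
$$F\Big/\prod_j(1+b_j)\ \in\ \mathcal G\Big(D+1,\ 1+\sum_jb_j\operatorname{sr}(U_j)\Big).\tag{2}$$
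The identity connections cost nothing. If $\sum_jb_j=O(1)$, the depth enters our bound only through logarithms.

**Certified Lipschitz constants.** Write a ReLU network as $z=\sigma(Az+Ba)$ and $F=\langle c,z\rangle$, with $A$ strictly lower triangular. The semidefinite program of Fazlyab et al. [FRHMP19] certifies that $F$ is $\lambda$-Lipschitz by finding a positive diagonal matrix $G$ with
$$\langle c,z\rangle^2+2\langle z,G(Az+Ba-z)\rangle\le\lambda^2\|a\|^2\quad\text{for all }a,z.\tag{3}$$
Such a $\lambda$ can be far below the product of the spectral norms. Each certificate yields an explicit matrix $M$ with $\|M\|\le1$ that computes $F/\lambda$. It therefore also yields a generalization bound that scales with $\lambda$.

## 3 Our results

Let $\operatorname{Rad}_m(\mathcal H)$ be the supremum of $\mathbb E\sup_{F\in\mathcal H}\frac1m|\sum_i\xi_iF(a_i)|$ over points $a_1,\dots,a_m$ in a Euclidean unit ball of any dimension. The $\xi_i$ are independent uniform signs. Throughout, $C$ denotes absolute constants.

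For $s_1,\dots,s_D\ge1$, let $\mathcal F(s_1,\dots,s_D)$ be the class of layered networks of any widths with $\|W_j\|\le1$ and $\|W_j\|_F^2\le s_j$.

| Source | Samples for $\operatorname{Rad}_m(\mathcal F(s,\dots,s))\le\varepsilon$ |
|---|---|
| [BFT17], restricted to width $h$ | $D^3hs/\varepsilon^2$ |
| [GRS18] | $Ds^{D-1}/\varepsilon^2$ |
| [HJTW21] | $D^6s^2/\varepsilon^4$ |
| Theorem 3.1 (upper) | $Ds^2/\varepsilon^2$ |
| Theorem 3.5 (lower, in its stated range) | $Ds^{2-o(1)}/\varepsilon^2$ |

*Table 1. Logarithmic factors are omitted.*

### 3.1 Upper bounds

Define
$$\mathcal R(\theta)=\prod_{j=1}^D\|W_j\|\cdot\Big(\sum_{j=1}^D\operatorname{sr}(W_j)\operatorname{sr}(W_{j+1})\Big)^{1/2},\tag{4}$$
where $\operatorname{sr}(W_{D+1})=1$, and $\mathcal R=0$ if some $W_j=0$. For $D=1$ this is the Euclidean norm.

**Theorem 3.1 (layered networks).** *Let $s_{D+1}=1$ and $P=\sum_{j=1}^Ds_js_{j+1}$. Then*
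$$\operatorname{Rad}_m(\mathcal F(s_1,\dots,s_D))\le C\ln^4(2m)\sqrt{P/m}.$$
*Moreover, the class of all layered networks with $\mathcal R(\theta)\le1$, of all depths together, has $\operatorname{Rad}_m\le C\ln^4(2m)/\sqrt m$.*

**Theorem 3.2 (arbitrary architectures).** $\operatorname{Rad}_m(\mathcal G(D,T))\le C\ln^4(2mD)\,T/\sqrt m$.

Both results come from a compression procedure that never looks at the data.

**Theorem 3.3 (compression).** *Let $F\in\mathcal F(s_1,\dots,s_D)$ with $P$ as above, or let $F\in\mathcal G(D,T)$ with $P=T^2$. For $0<\varepsilon\le1$ there is a random network $\hat F$ with at most $CP\varepsilon^{-2}\ln^3(2/\varepsilon)\ln^2(2D)$ edges in expectation such that*
$$\mathbb E(\hat F(a)-F(a))^2\le\varepsilon^2\|a\|^2\quad\text{for every }a.$$

**Corollary 3.4 (relative error).** *Let $g$ be $L$-regular, let $\mathcal R$ be as in (4), and let $0<\varepsilon,\delta<1$. Then (1) holds with probability at least $1-\delta$ if*
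$$m\ge C\,(SLk/\varepsilon)^2\big(\ln^8(2SLk/\varepsilon)+\ln(2/\delta)\big).$$

Linear classifiers already require $\Omega(k^2/\varepsilon^2)$ samples for each of the four losses above [AMOP26]. Admitting all deep networks thus costs only logarithmic factors.

### 3.2 Lower bounds

**Theorem 3.5.** *Let $D\ge6$, $t\ge1$ and $s\ge C\ln(2Dt)$ be integers, and put*
$$\Gamma=\big(e^{\sqrt{\ln s\,\ln\ln s}}\,\ln(2Dt)\big)^C.$$
*There is a set of at least $tDs^2/\Gamma$ points in the unit ball with the following property. For every subset $A$, some layered ReLU network of depth $D$ takes the value $1/(\Gamma\sqrt t)$ on $A$ and $0$ on the other points. All its layers have spectral norm at most $1$ and rank at most $s$.*

Hence, for ReLU with $D\ge6$, $m\ge Ds^2$ and $s\ge C\ln m$,
$$\operatorname{Rad}_m(\mathcal F(s,\dots,s))=s\sqrt{D/m}\quad\text{up to a factor }s^{o(1)}\operatorname{polylog}m.\tag{5}$$
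Taking $D=6$ shows that the exponent of $T$ in Theorem 3.2 is optimal too. We also obtain the exact cost of weakening the regularizer.

**Corollary 3.6.** *Fix $\alpha,\beta>0$ and let $p=\max\{2,1/\alpha,2/\beta\}$. Consider layered ReLU networks with the regularizer*
$$\prod_j\|W_j\|\cdot D^\alpha\big(\max_j\operatorname{sr}(W_j)\big)^\beta.$$
*Use the logistic, hinge or ReLU loss, data in the unit ball, $\varepsilon\le1/2$ and constant $\delta$. As $k/\varepsilon\to\infty$, the worst-case sample size for (1) is $(k/\varepsilon)^{p+o(1)}$. The lower bound holds for arbitrary weighted subsets.*

## 4 Technical overview

### 4.1 Upper bounds

**Charging variance to dissipation.** The quadratic form $\Delta(z)=\|z\|^2-\|Mz\|^2$ measures the energy lost in the weights. On a true computation $\Delta(z)\le\|a\|^2$, whatever the depth. In contrast, $\|z\|^2$ can be as large as $D\|a\|^2$. The variance of ordinary importance sampling scales with the latter quantity.

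We write $\Delta$ as a weighted sum of squared *innovations*. An innovation is the difference between a neuron and a linear prediction of it from earlier neurons. A dropped neuron is replaced by its prediction, and only the innovation is sampled. The variance then scales with $\Delta$. The error itself also dissipates energy, and this absorbs the extra variance that it causes downstream.

**Several accuracies.** Keeping $s/\varepsilon^2$ neurons per layer would leave $s^2/\varepsilon^4$ edges per layer. We instead run coupled copies of the network at accuracies $2^{-l/2}$. About $s\varepsilon^{-2}2^{-l}$ neurons per layer are needed at level $l$, and each reads about $s2^l$ values. Every level therefore has about $s^2/\varepsilon^2$ edges per layer. One energy inequality controls all levels together.

### 4.2 Lower bounds

**One block.** A matrix stores about $ts$ Reed–Muller codewords of length about $s$. The input selects a codeword and a position. A ReLU layer translates the codeword by flipping the signs of its Fourier coefficients. Another layer runs the local decoder along all lines at once.

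**Many blocks.** Losing a constant factor per block would destroy the margin. We use a switch of spectral norm $1$ that is exactly the identity while it is off. Every input activates one block and passes the others unchanged.

## A Preliminaries

### A.1 Setting and standard tools

The weight matrix of a layered network is the direct sum of the $W_j$. Thus $\mathcal F(s_1,\dots,s_D)\subseteq\mathcal G(D,\sum_js_j)$. Since $|\varphi(t)|\le|t|$, every computation satisfies
$$\|z\|^2-\|Mz\|^2\le\|a\|^2-F(a)^2.\tag{6}$$
In particular, $|F(a)|\le\|a\|$ if $\|M\|\le1$.

Besides symmetrization, contraction [LT91] and the usual concentration inequalities, we use two facts.

1. *Dudley's bound* [BFT17, Lemma A.5]. Let a class be bounded by $1$ on a sample of size $m$, with empirical $L_2$ covering numbers $\mathcal N(u)$. For $0<u_0\le1$, its Rademacher average is at most $Cu_0+Cm^{-1/2}\int_{u_0}^1\sqrt{\ln(2\mathcal N(u))}\,du$.
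2. *Khintchine's inequalities* [LT91, Tro16]. A sum of independent signs with a unit coefficient vector has $2p$-th moment at most $(2p)^p$. An $N\times N$ matrix $Z$ of independent signs has $\mathbb E\operatorname{tr}(ZZ^\top)^p\le(2p)^pN^{p+1}$.

### A.2 Making the contraction strict

**Lemma A.1.** *Let $F\in\mathcal G(D,T)$ have matrix $M$, and let $\eta=1/(2D)$. Then $F=cF'$, where $c\in[1,2]$ depends only on $D$ and $F'$ is a network with activation $\psi=\sqrt{1-\eta}\,\varphi$. Its matrix $M'$ has no zero column, $\|M'\|^2\le1-\eta$, and $|M'_{ru}|\le|M_{ru}|$.*

*Proof.* Let $h(r)$ be the length of the longest path ending at $r$, except that $h(n)=D$. Put $M(\zeta)_{ru}=\zeta^{h(r)-h(u)}M_{ru}$. This is a matrix polynomial with $M(0)=0$, and $\|M(\zeta)\|\le1$ for $|\zeta|=1$. The Schwarz lemma gives $\|M(\rho)\|\le\rho$ for $\rho=1-\eta$.

Set $M'=M(\rho)/\sqrt\rho$. By homogeneity the new network has values $\rho^{h(r)}z_r$ and output $\rho^{D-1/2}F$, and $\rho^D\ge1/2$. Finally, repeatedly delete non-output vertices whose columns are zero. This preserves the function and increases no norm. ∎

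## B Upper bounds

In B.1–B.3, $M$ and $F$ denote the matrix $M'$ and the function $F'$ of Lemma A.1. We write $\Delta(z)=\|z\|^2-\|Mz\|^2$.

### B.1 Innovations

**Lemma B.1.** *There are numbers $\tau_r\in(0,1)$ and linear forms $A_r$ in $z_1,\dots,z_{r-1}$ such that*
$$\Delta(z)=\sum_r(1-\tau_r)(z_r-A_r(z))^2,\qquad\sum_r\tau_r\le2\ln(2D)\|M\|_F^2.$$
*In the layered case, $A_r$ involves only the layer of $r$, and the $\tau_r$ of the vertices feeding $W_j$ sum to at most $2s_j\ln(2D)$.*

*Proof.* The form $\Delta$ is positive definite. Completing squares from the last variable to the first gives the identity with $\tau_r<1$. Evaluating at the basis vector $e_r$ gives $1-\tau_r\le1-\|Me_r\|^2<1$.

The change of variables has determinant $1$. If $\lambda_i\in[0,1-\eta]$ are the eigenvalues of $M^\top M$, then convexity gives
$$\sum_r\tau_r\le\sum_r\ln\frac1{1-\tau_r}=\sum_i\ln\frac1{1-\lambda_i}\le\frac{\ln(1/\eta)}{1-\eta}\sum_i\lambda_i.$$
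In the layered case $M^\top M$ is block diagonal, and we argue in each block. ∎

### B.2 The energy inequality

Fix a top level $\Lambda$ and put $\vartheta=1/(6(\Lambda+1))$. For each non-output vertex $r$ and $0\le i\le\Lambda$, let
$$p_{r,i}=\frac{\tau_r}{\tau_r+\vartheta2^{-i}(1-\tau_r)}\le\frac{2^i\tau_r}{\vartheta}.$$
Independently, let $X_{r,i}$ equal $1/p_{r,i}$ with probability $p_{r,i}$ and $0$ otherwise. Then
$$\mathbb EX_{r,i}=1,\qquad\tau_r\operatorname{Var}X_{r,i}=\vartheta2^{-i}(1-\tau_r).\tag{7}$$

Given vectors $v=(v^0,\dots,v^\Lambda)$, define recursively in $r$
$$\iota_r^l=v_r^l-A_r(\hat z^l),\qquad\hat z_r^l=A_r(\hat z^l)+\sum_{i=0}^lX_{r,l-i}(\iota_r^i-\iota_r^{i-1}),\tag{8}$$
where $\iota_r^{-1}=0$. Set $\Psi v=(M\hat z^0,\dots,M\hat z^\Lambda)$. The map $\Psi$ is random and linear. Its row $(r,l)$ depends only on the $X_{u,i}$ with $u<r$.

Call a random $v$ *predictable* if each $v_r^l$ is a function of the $X_{u,i}$ with $u<r$. Write
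$$\|v\|_\star^2=\sum_{l=0}^\Lambda2^l\,\mathbb E\|v^l\|^2.$$
A single vector is identified with its repetition on all levels. The probability space is finite, so all expectations are finite.

**Lemma B.2.** *For every predictable $v$ and every deterministic vector $z$,*
$$\|\Psi v-Mz\|_\star^2\le\|v-z\|_\star^2+\Delta(z).$$

*Proof.* Put $\iota_r=z_r-A_r(z)$ and $b_r^l=\iota_r^l-\iota_r$, so that $b_r^{-1}=-\iota_r$. By telescoping, $\hat z_r^l=v_r^l+\nu_r^l$, where
$$\nu_r^l=\sum_{i\le l}(X_{r,l-i}-1)(b_r^i-b_r^{i-1}).$$
Conditional on the variables of earlier vertices, $v_r^l$ and all $b_r^i$ are fixed and $\nu_r^l$ has mean zero. By (7),
$$\tau_r\,\mathbb E(\nu_r^l)^2=\vartheta(1-\tau_r)\sum_{i\le l}2^{i-l}\,\mathbb E(b_r^i-b_r^{i-1})^2.\tag{9}$$

Let $x=\hat z^l-z$. Then
$$x_r=(v_r^l-z_r)+\nu_r^l,\qquad x_r-A_r(x)=b_r^l+\nu_r^l.$$
Insert these in $\|Mx\|^2=\|x\|^2-\Delta(x)$. The cross terms have mean zero, so
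$$\mathbb E\|Mx\|^2=\mathbb E\|v^l-z\|^2+\sum_r\Big(\tau_r\,\mathbb E(\nu_r^l)^2-(1-\tau_r)\,\mathbb E(b_r^l)^2\Big).\tag{10}$$
By (9) and $(b-b')^2\le2b^2+2b'^2$,
$$\sum_l2^l\tau_r\,\mathbb E(\nu_r^l)^2\le\frac{1-\tau_r}6\sum_{i=0}^\Lambda2^i\,\mathbb E(b_r^i-b_r^{i-1})^2\le(1-\tau_r)\Big(\frac{\iota_r^2}3+\sum_{l=0}^\Lambda2^l\,\mathbb E(b_r^l)^2\Big).$$
Multiply (10) by $2^l$ and sum over $l$. The terms in $b_r^l$ cancel. What remains is at most $\|v-z\|_\star^2+\Delta(z)/3$. ∎

Let $\kappa_r$ be the least $i$ with $X_{r,i}\ne0$, or $\infty$ if there is none. Then
$$\Pr(\kappa_r\le i)\le2^{i+1}\tau_r/\vartheta.\tag{11}$$

**Lemma B.3.** *The entry $\Psi_{(r,l),(u,i)}$ vanishes unless $u<r$ and $i+\kappa_u\le l$. In the layered case it also vanishes unless $u$ lies in the layer preceding $r$.*

*Proof.* In (8), $\hat z_r^l$ is a combination of values $\hat z_u^i$ with $u<r$ and $i\le l$, and of values $v_r^i$ with $i\le l$. The coefficient of $v_r^i$ is $X_{r,l-i}-X_{r,l-i-1}$, where $X_{r,-1}=0$. It vanishes if $l-i<\kappa_r$. By induction, $\hat z_r^l$ involves $v_u^i$ only if $u\le r$ and $i+\kappa_u\le l$. In the layered case $u$ and $r$ must also share a layer. Now multiply by $M$. ∎

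### B.3 Proof of the compression theorem

We prove Theorem 3.3 with discretized weights, which we need for counting. Let $\Lambda=\lceil\log_2(8/\varepsilon^2)\rceil$. Put $\mu_r=\tau_r$ for hidden vertices and $\mu_r=1$ for the inputs and the output. Set
$$K=2^{\Lambda+1}/\vartheta,\qquad U=\sum_r\mu_r,\qquad\omega=\frac{\eta^2}{12K^2U}.$$

**Construction.** Round each entry $\Psi_{(r,l),(u,i)}$ toward zero to a multiple of $\omega\sqrt{\mu_r/\mu_u}$, and call the result $\tilde\Psi$. On input $a$, define
$$v_r^l=a_r\ \text{ for inputs},\qquad v_r^l=\psi((\tilde\Psi v)_r^l)\ \text{ for hidden }r,\qquad\hat F(a)=(\tilde\Psi v)_n^\Lambda.$$
This $v$ is predictable. By homogeneity, the values $v_r^l/\sqrt{\mu_r}$ form a network with activation $\psi$ and weights in $\omega\mathbb Z$. We allow parallel edges from the inputs.

By Lemma B.3, the output depends only on hidden pairs $(r,l)$ with $l+\kappa_r\le\Lambda$. We keep just these.

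**Size.** For $u<r$ with $r$ hidden, independence and (11) bound the expected number of edges from copies of $u$ to copies of $r$ by
$$\sum_l\Pr(\kappa_r\le\Lambda-l)\sum_{i\le l}\Pr(\kappa_u\le l-i)\le(\Lambda+1)2^{\Lambda+3}\tau_r\tau_u/\vartheta^2.$$
The expected number from copies of $u$ to the output is at most $2^{\Lambda+2}\tau_u/\vartheta$. Sum over the pairs allowed by Lemma B.3 and apply Lemma B.1. In both cases of the theorem, the total is at most $C\Lambda^32^\Lambda P\ln^2(2D)$.

**Magnitude of the weights.** Apply Lemma B.2 with $z=0$ and with $v$ the basis vector at $(u,i)$. This gives $\sum_{r,l}\mathbb E\Psi_{(r,l),(u,i)}^2\le2^i$.

Let $I_r$ be the indicator of $\kappa_r\le\Lambda$. It is independent of the rows $(r,l)$, and $\mathbb EI_r\le K\mu_r$. Each kept weight has absolute value at most $|\Psi_{(r,l),(u,i)}|\sqrt{\mu_u/\mu_r}$. Hence
$$\mathbb E[\text{sum of squared kept weights}]\le\sum_{u,i}K\mu_u2^i\le K^2U.\tag{12}$$

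**Rounding error.** Put $Y_u=\sum_i|v_u^i|$ and $Z=\sum_uI_uY_u/\sqrt{\mu_u}$. Coordinate $(r,l)$ of $(\tilde\Psi-\Psi)v$ has absolute value at most $\omega\sqrt{\mu_r}\,Z$. Cauchy–Schwarz gives $\mathbb E\|Y\|^2\le2\|v\|_\star^2$.

Split $Z$ according to $I_u=\mathbb EI_u+(I_u-\mathbb EI_u)$. The first part is at most $K\sqrt U\|Y\|$. The second is a sum of martingale differences, with second moment at most $K\,\mathbb E\|Y\|^2$. Thus $\mathbb EZ^2\le8K^2U\|v\|_\star^2$, and
$$\|(\tilde\Psi-\Psi)v\|_\star^2\le8\omega^2K^3U^2\|v\|_\star^2.\tag{13}$$

**Accuracy.** Let $z$ be the true computation on $a$, and put $V^2=\|v-z\|_\star^2+\|a\|^2$. By (6),
$$\eta\|z\|^2\le\Delta(z)\le\|a\|^2.$$
It follows that $\|z\|_\star^2\le K\|a\|^2/\eta$ and $\|v\|_\star^2\le(2K/\eta)V^2$. By the choice of $\omega$, the right side of (13) is at most $(\eta V/3)^2$. Lemma B.2 and the triangle inequality give
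$$\|\tilde\Psi v-Mz\|_\star^2\le(1+\eta/3)^2V^2\le(1+\eta)V^2.$$

Write the left side as $E_{\rm hid}+E_{\rm out}$, the contributions of the hidden vertices and of the output. The inputs carry no error and $\psi$ is $\sqrt{1-\eta}$-Lipschitz. Therefore $\|v-z\|_\star^2\le(1-\eta)E_{\rm hid}$, and
$$E_{\rm hid}+E_{\rm out}\le(1-\eta^2)E_{\rm hid}+2\|a\|^2.$$
So $2^\Lambda\,\mathbb E(\hat F(a)-F(a))^2\le E_{\rm out}\le2\|a\|^2$. Restoring the factor $c\le2$ of Lemma A.1 gives mean squared error at most $\varepsilon^2\|a\|^2$. Absorbing $c$ and $\sqrt{1-\eta}$ into the weights gives a network with activation $\varphi$. ∎

### B.4 Covering numbers and proofs of the main upper bounds

**Lemma B.4.** *On any $m$ points of the unit ball, each class of Theorem 3.3 satisfies*
$$\ln\mathcal N(\varepsilon)\le CP\varepsilon^{-2}\ln^6(2mDP/\varepsilon)\qquad(0<\varepsilon\le1).$$

*Proof.* Restricting the inputs to the span of the sample increases no norm, so assume $d\le m$. Apply B.3 with $\varepsilon/2$. Consider the empirical squared error, the number of edges and the sum in (12). Each exceeds four times its bound with probability at most $1/4$.

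Some realization therefore has empirical error at most $\varepsilon$ and at most $N_0=CP\varepsilon^{-2}\ln^3(2/\varepsilon)\ln^2(2D)$ edges, with weights of size at most $2K\sqrt U$. The estimates in B.3 remain valid if $U$ is replaced by an upper bound. We use $U=m+1+2P\ln(2D)$, so that $\omega$ is the same for the whole class.

The realization is determined by its list of edges. Each edge consists of two names among at most $m+2N_0+1$ vertices and an integer of size at most $2K\sqrt U/\omega$. It thus takes $C\ln(2mDP/\varepsilon)$ bits. ∎

*Proof of Theorems 3.1 and 3.2.* If $P\ge m$, the bounds for $\mathcal F$ and $\mathcal G$ follow from $|F|\le1$. Otherwise apply Dudley's bound with $u_0=m^{-1/2}$ and Lemma B.4. In the layered case $D\le P\le m$, so $D$ disappears from the logarithm.

It remains to treat $\{\mathcal R\le1\}$. Given a nonzero network in this class, put $s_j=\lceil\operatorname{sr}(W_j)\rceil$. By homogeneity, $F_\theta\in(2/\sqrt P)\,\mathcal F(s_1,\dots,s_D)$.

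If $P>4/\varepsilon^2$, the zero function approximates $F_\theta$ within $\varepsilon$. Otherwise $\sum_js_j\le4/\varepsilon^2$, which leaves at most $2^{4/\varepsilon^2}$ sequences $(s_j)$ of all lengths. For each of them apply Lemma B.4 at scale $\varepsilon\sqrt P/2$. The union of the covers has $\ln\mathcal N(\varepsilon)\le C\varepsilon^{-2}\ln^6(2m/\varepsilon)$. Dudley's bound completes the proof. ∎

### B.5 Residual and certified networks

For (2), rescale so that $\|U_j\|=\|V_j\|=\sqrt{b_j}$. For arbitrary vectors $z_j$, define $\bar x_0=a$ and
$$p_j=\frac{U_j\bar x_{j-1}}{\sqrt{1+b_j}},\qquad\bar x_j=\frac{\bar x_{j-1}}{1+b_j}+\frac{V_jz_j}{\sqrt{1+b_j}}.$$
When $z_j=\varphi(p_j)$, this computes $x_j/\prod_{i\le j}(1+b_i)$. Since $\|[I\ \ V_j]\|^2\le1+b_j$, we always have
$$\|\bar x_j\|^2+\|p_j\|^2\le\|\bar x_{j-1}\|^2+\|z_j\|^2.$$
Summing shows that $M:(a,z)\mapsto(p,\langle c,\bar x_D\rangle)$ is a contraction, as is each map $(a,z)\mapsto\bar x_j$. The rows for $p_j$ thus contribute at most $\|U_j\|_F^2=b_j\operatorname{sr}(U_j)$ to $\|M\|_F^2$. The output row contributes at most $1$.

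For (3), we use the loop transformation from control theory. Put $p=Az+Ba$ and $v=2z-p$, so that $v=|p|$ on true computations. Then $z=(2I-A)^{-1}(v+Ba)$, and $p_r$ involves only $a$ and earlier coordinates of $v$. Let $\bar p=(G/2)^{1/2}p/\lambda$ and $\bar v=(G/2)^{1/2}v/\lambda$. Since $4z_r(p_r-z_r)=p_r^2-v_r^2$, condition (3) becomes
$$(\langle c,z\rangle/\lambda)^2+\|\bar p\|^2\le\|a\|^2+\|\bar v\|^2.$$
So $M:(a,\bar v)\mapsto(\bar p,\langle c,z\rangle/\lambda)$ is a contraction that computes $F/\lambda$ with activation $|\cdot|$. Its edges follow paths of the original network, so the depth does not increase.

## C Relative error

**Lemma C.1.** *Let $g$ be $L$-regular, and let $\mathcal R$ be any regularizer with $|F_\theta(a)|\le\mathcal R(\theta)\|a\|$. Put $\mathcal H=\{\pm F_\theta/\mathcal R(\theta):\mathcal R(\theta)>0\}$. With probability at least $1-\delta$, (1) holds with*
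$$\varepsilon=CSLk\big(\operatorname{Rad}_m(\mathcal H)+\sqrt{\ln(2/\delta)/m}\big).$$

*Proof.* Integrating $g'$ on each half-line gives
$$g(t)=g(0)+\sum_\pm\int_{[0,\infty)}\sigma(\pm t-b)\,d\nu_\pm(b)$$
for signed measures $\nu_\pm$ of total variation at most $L$. The left side of (1) is therefore at most
$$g(0)\Big|\frac1m\sum_iw_i-1\Big|+2L\,\mathcal R(\theta)\,Z.$$
Here $Z$ is the largest deviation between the sample mean and the $\mathcal Q$-mean of $w\,\sigma(yF(a)-b)$, over $F\in\mathcal H$ and $b\ge0$.

Since $\|wa\|\le2S$, this function equals $\sigma(yF(wa)-\min\{bw,2S\})$ and lies in $[0,2S]$. Symmetrization and contraction give
$$\mathbb EZ\le8S\operatorname{Rad}_m(\mathcal H)+\frac4m\,\mathbb E\sup_b\Big|\sum_i\xi_i\min\{bw_i,2S\}\Big|.$$
Write $\min\{bw_i,2S\}=\int_0^{2S}\mathbf 1[bw_i>u]\,du$ and sort the $w_i$. The last supremum is then at most $2S$ times the largest absolute partial sum of the signs. By Doob's inequality its mean is at most $4S\sqrt m$. Apply McDiarmid's inequality to $Z$ and Hoeffding's inequality to the weights.

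Finally, $\mathcal R(\theta)\le kf(\theta)$ and $g(0)\le f_0(\theta)+L(S-1)\mathcal R(\theta)\le SLk\,f(\theta)$. ∎

Corollary 3.4 follows from Lemma C.1 and the second part of Theorem 3.1.

## D Lower bounds

The notation in this appendix is local. We may assume that $s$ exceeds an absolute constant and, after rounding up, that $t$ is a power of two.

Let $q$ be the least power of two with $q\ge e^{\sqrt{\ln s\ln\ln s}}$. Put $n=\lfloor\log_q(s/4)\rfloor$ and $N=q^n$. Then
$$s/(4q)\le N\le s/4,\qquad(2n)^n\le q,\qquad4n+2\le q-1.$$
Identify the additive group $\mathbb F_q^n$ with $\mathbb F_2^{\log_2N}$. Let $\chi_z(u)=(-1)^{u\cdot z}$, and let $H$ be the symmetric orthogonal matrix with columns $\chi_z/\sqrt N$.

### D.1 Codewords

A *codeword* is a function $c=(-1)^{\operatorname{Tr}Q}$ on $\mathbb F_q^n$. Here $Q$ is a polynomial of total degree at most $q-2$, and $\operatorname{Tr}$ is the trace to $\mathbb F_2$. A univariate polynomial of degree at most $q-2$ sums to zero over $\mathbb F_q$. Hence
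$$c(z)=\prod_{\lambda\in\mathbb F_q\setminus\{0\}}c(z+\lambda u)\quad\text{for all }z,u.\tag{14}$$

**Lemma D.1.** *There is a set $\Sigma\subseteq[N]\times\mathbb F_q^n$ of size at least $N^2/(2q)$ on which every labeling has the form $(i,z)\mapsto c_i(z)$, for codewords with*
$$\|Hc_i\|_\infty\le q,\qquad\|[c_1\cdots c_N]\|\le q\sqrt N.$$

*Proof.* Choose $N$ independent uniform polynomials. By interpolation, any $q-1$ entries of $[c_1\cdots c_N]$ are independent signs. Khintchine's inequalities therefore apply with $p=2n+1$. By Markov's inequality, the two conditions hold except with probability $(N^2+N)(2p/q^2)^p\le2N^2q^{-p}\le1/2$.

The polynomials form a space of functions of dimension $\binom{n+q-2}{n}\ge N/(2n)^n\ge N/q$. Choose a set $I$ of this size on which their values are arbitrary. The random labeling of $[N]\times I$ is uniform, so at least half of all labelings come from codewords satisfying both conditions. By the Sauer–Shelah lemma, these labelings shatter a set of size $N|I|/2$. ∎

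### D.2 One block

**Lemma D.2.** *There are $b=O(\ln(tN))$, a set $\mathcal X\subseteq\{0,1\}^b$ of size at least $tN^2/(2q)$, and $\gamma_0\ge t^{-1/2}(qb)^{-C}$ with the following property. For every $y:\mathcal X\to\{\pm1\}$, a layered ReLU network of depth four computes $\gamma_0y$ on $\mathcal X$. Its matrices are contractions of rank at most $b+2N+1$.*

*Proof.* For integers $0\le v\le R$,
$$(-1)^v=1-2\sigma(v)+4\sum_{i=1}^{R-1}(-1)^{i+1}\sigma(v-i).$$
So for $v\in\{0,\dots,R\}^\Omega$, one hidden layer maps $(v/\sqrt{|\Omega|},1)$ to $((-1)^v/\sqrt{|\Omega|},1)$. Its two matrices have norm $O(R^2)$, independently of $|\Omega|$. Call this a *parity layer*.

Take $t$ copies of $\Sigma$. Encode each resulting pair $(i,z)$, with $i\in[tN]$, by a constant $1$ followed by the bits of $i$ and $z$. These vectors form $\mathcal X$. For a given labeling, Lemma D.1 supplies $Z=[c_1\cdots c_{tN}]$ with $\|Z\|\le q\sqrt{tN}$. The constant $1$ is carried through all layers.

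*First hidden layer.* Form the integer inner products of the bits of $i$ with all $tN$ bit vectors, divided by $\sqrt{tN}$. This linear map has norm at most $\sqrt b$. A parity layer then produces $H'e_i$, where $H'$ is the Walsh matrix of order $tN$. In parallel we obtain $\chi_z/\sqrt N$.

*Second hidden layer.* Put $\hat c_i=Hc_i$. The vector
$$(\hat c_i+q\chi_z)/\sqrt N=(HZH'/\sqrt N)H'e_i+q\chi_z/\sqrt N$$
is obtained by a linear map of norm at most $2q\sqrt t$. Apply $\sigma$ to it and to its negative. Since $\|\hat c_i\|_\infty\le q$, the two results sum to $(q+\chi_z\hat c_i)/\sqrt N$, with a coordinatewise product. Subtract the constant and apply $H$. This gives the translate $c_i(z+\cdot)/\sqrt N$.

*Third hidden layer.* Form $v_u=\sum_{\lambda\ne0}(1-c_i(z+\lambda u))/2$, divided by $\sqrt N$. This map has norm $O(q)$, because each $u\mapsto\lambda u$ is a permutation. By (14), a parity layer gives $c_i(z)/\sqrt N$ in all $N$ coordinates. A unit functional then outputs $c_i(z)$.

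The four matrices have norm bounds independent of the labeling, with product at most $\sqrt t\,(qb)^C$. Divide each matrix by its bound. The rank bound holds because the input has dimension $b$, the second hidden layer has width $2N+1$, and the output is scalar. ∎

### D.3 Many blocks

For now we allow hidden units with the identity activation.

**Lemma D.3 (switch).** *If $\|U\|^2\le1/2$, then one hidden layer between two contractions computes*
$$X\mapsto\big(X-U^\top\sigma(UX),\ \tfrac12\sigma(UX)\big).$$
*It uses $\dim X$ identity units.*

*Proof.* Let $A=(I-U^\top U)^{1/2}$ and $A'=(I-UU^\top)^{1/2}$, so that $UA=A'U$. Apply the isometry $X\mapsto(AX,-UX)$, and then apply $\sigma$ to the second part. Since $\sigma(-UX)=\sigma(UX)-UX$,
$$\begin{pmatrix}A&-U^\top\\U&A'\end{pmatrix}\begin{pmatrix}AX\\\sigma(-UX)\end{pmatrix}=\begin{pmatrix}X-U^\top\sigma(UX)\\A'\sigma(UX)\end{pmatrix}.$$
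The square matrix is orthogonal. Finally, multiply the second part by the contraction $(2A')^{-1}$. ∎

*Proof of Theorem 3.5.* Let $J=\lfloor(D-1)/5\rfloor$ and $r=\lceil\log_2J\rceil+1$. For $j\in[J]$, let $u_j\in\{0,1\}^{2r}$ consist of the bits of $j$ followed by their complements. The vectors $g_j=(\mathbf 1-u_j)/\sqrt r$ are nonnegative unit vectors with
$$\langle g_j,u_j\rangle=0,\qquad\langle g_j,u_{j'}\rangle\ge1/\sqrt r\quad(j'\ne j).$$

The network carries a register $X=(x,c,c',1)$. The data point $(j',x_0)\in[J]\times\mathcal X$ initializes it with $x=x_0/\sqrt{br}$ and $c=c'=u_{j'}$. Given a subset $A$ of the data, block $j$ uses five hidden layers:

1. Apply a switch with $UX=\frac12(x-\langle g_j,c\rangle\mathbf 1/\sqrt b)$.
2. Feed its second output to the network of Lemma D.2, with label $+1$ exactly when $(j,x_0)\in A$. Call the result $\rho$, and carry $X$ alongside.
3. Apply a switch to $(X,\rho)$ with $U(X,\rho)=\frac12(\rho-\langle g_j,c'\rangle)$. Keep only $X$.

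We maintain the coordinatewise inequalities $0\le x\le1/\sqrt{br}$ and $c,c'\ge u_{j'}$.

If $j\ne j'$, the first switch has $UX\le0$. Then $\rho=0$ and the second switch is off too, so $X$ is unchanged.

If $j=j'$, the first switch sends out $x/4$, replaces $x$ by $3x/4$, and adds a nonnegative multiple of $g_j$ to $c$. Hence $\rho=\pm\gamma_0/(4\sqrt{br})$, with the plus sign exactly on $A$. The second switch adds $\sigma(\rho)g_j/4$ to $c'$. The inequalities persist.

After all blocks, the linear functional $\langle\mathbf 1,c'\rangle-r\cdot1$ of the register equals $\gamma_0/(16\sqrt b)$ on $A$ and $0$ elsewhere. Its norm is at most $2r$, and we divide by $2r$. Pad with identity layers to reach depth $D$.

It remains to remove the identity units. After padding with zeros, they form in each layer a vector of dimension $e=b+4r+2$. Its norm is at most the input norm, which is at most $R=\sqrt{2r+2}$. Carry one more coordinate, with constant value $R\sqrt{e+1}$. Before each activation, apply to these $e+1$ coordinates an orthogonal map sending the new axis to $\mathbf 1/\sqrt{e+1}$. They all become nonnegative, so $\sigma$ fixes them. The next matrix undoes the orthogonal map.

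All matrices remain contractions, of rank at most $2N+O(b+r)\le s$. Scaling the inputs into the unit ball loses a factor polynomial in $b$ and $r$. We have at least $JtN^2/(2q)\ge tDs^2/(Cq^3)$ points, and the value on $A$ is at least $t^{-1/2}(qbr)^{-C}$. Choosing the constant in $\Gamma$ large enough and scaling down the last layer completes the proof. ∎

*Proof of (5).* The upper bound is Theorem 3.1. For the lower bound, take the least $t$ with $tDs^2/\Gamma\ge m$. Since $\Gamma=O(s\sqrt{Dt})$, we have $t=O(m^2)$. So Theorem 3.5 applies, and $\Gamma=s^{o(1)}\operatorname{polylog}m$. Minimality gives $t\le2m\Gamma/(Ds^2)$. Keep $m$ of the points and choose $A=\{i:\xi_i=1\}$. The Rademacher average is then at least $1/(2\Gamma\sqrt t)$. ∎

### D.4 Proof of Corollary 3.6

Constants may now depend on $\alpha$ and $\beta$.

*Upper bound.* The unit ball of the regularizer lies in the union, over integers $D$ and $s$, of the classes $2^\beta\lambda\,\mathcal F(s,\dots,s)$ with $\lambda=D^{-\alpha}s^{-\beta}$. At scale $u$, only the polynomially many pairs with $2^\beta\lambda>u$ need covering. Since $Ds^2\le\lambda^{-p}$, Lemma B.4 gives $\ln\mathcal N(u)\le Cu^{-p}\ln^6(2m/u)$ for the union. Dudley's bound with $u_0=m^{-1/p}$ gives $\operatorname{Rad}_m\le Cm^{-1/p}\ln^4(2m)$. Now apply Lemma C.1.

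*Lower bound.* As in [AMOP26], scaling the last layer to infinity turns (1) for the logistic or hinge loss into (1) for the ReLU loss $g(v)=\sigma(-v)$. So consider this loss. Let $\mathcal P$ be uniform on the points of Theorem 3.5, with all labels $-1$.

Suppose a weighted subset contains at most half of the points, and let $A$ be its complement. The network for $A$ has sampled loss $0$ and true loss at least $1/(2\Gamma\sqrt t)$. Its regularizer is at most $D^\alpha s^\beta$. Thus (1) fails whenever
$$k/\varepsilon>4\Gamma\sqrt t\,D^\alpha s^\beta.$$
In that case at least $tDs^2/(2\Gamma)$ points are necessary.

Put $K=k/\varepsilon$, fix a small $\zeta>0$, and consider three choices:

- $D=6$, $t=\lfloor K^{2-\zeta}\rfloor$ and $s=\lceil C\ln(2Dt)\rceil$;
- $t=1$, $D=\lfloor K^{1/\alpha-\zeta}\rfloor$ and $s=\lceil C\ln(2D)\rceil$;
- $t=1$, $D=6$ and $s=\lfloor K^{1/\beta-\zeta}\rfloor$.

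In each case $\Gamma=K^{o(1)}$, and the displayed condition holds for large $K$. The best of the three requires $K^{p-2\zeta-o(1)}$ points. Letting $\zeta\to0$ completes the proof. ∎
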